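# On the conversion of convergence rates between supervised learning and linear inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guastavino and Benvenuto proved that, for a linear regularization method, an upper rate in the number of samples $n$ yields an upper rate in the noise level $\delta$, and a lower rate in $\delta$ yields a lower rate in $n$. We give a short proof of this result. We first write the regularized solution of the deterministic problem as a weighted expectation of the statistical estimator. One application of the Cauchy–Schwarz inequality then bounds the squared deterministic error by $1+n\delta^2/\sigma^2$ times the expected squared error, where $\sigma^2$ is the noise variance. Both conversions follow by substitution. The argument covers the original parameter choices, allows explicit ones under fewer hypotheses, and improves the slower of the two original upper rates.

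## 1. Introduction

A linear inverse problem asks for a solution $f$ of
$$y=Af, \tag{1}$$
where $A$ is a bounded linear operator between Hilbert spaces. In the deterministic theory one observes a function $y^\delta$ within distance $\delta$ of $y$ and studies the error as $\delta\to0$. In supervised (inverse) learning one observes noisy values $Y_1,\dots,Y_n$ of $y$ at random points $X_1,\dots,X_n$ and studies the expected error as $n\to\infty$.

The same regularization methods serve in both settings, so it is natural to ask what a rate in one variable says about the other. The main theorem of Guastavino and Benvenuto, stated in two halves as Theorems 4 and 5 of [1], answers this question. Our purpose is to simplify its proof.

### 1.1. Our contribution

The proof in [1] has four steps:

1. The expected error is expanded and bounded below by a bias term and a Hilbert–Schmidt norm.
2. This bound is compared with a splitting of the deterministic error, which gives two thresholds depending on the regularization parameter.
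3. Three lemmas compute the orders of the thresholds and set up mutually inverse maps between $n$ and $\delta$.
4. Each conversion is derived in two cases.

We use instead the identity
$$f^\lambda_\delta-f^\dagger=\mathbb E\big(W\,(\hat f^\lambda_n-f^\dagger)\big).$$
Here $f^\dagger$ is the sought solution, $f^\lambda_\delta$ is the regularized solution and $\hat f^\lambda_n$ is its sampled version. The scalar weight $W$ is explicit and does not depend on the method. Since $\mathbb E(W^2)\le 1+n\delta^2/\sigma^2$, rates transfer along *every* coupling of $n$ and $\delta$ that keeps $n\delta^2$ bounded. Neither error is split, no operator norm is estimated and no map is inverted.

The implicit couplings of [1] are special cases, and a computation of their orders recovers the original statements. The explicit coupling $n=\lceil\delta^{-2}\rceil$ always gives the faster of the two upper rates of [1].

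### 1.2. Related works

The estimator and the conversion theorem are due to [1]. That paper also treats reproducing kernel spaces and the convergence of discretized problems, which are independent of the conversion theorem and are not considered here. Its authors continued the comparison of rates in [2, 3]. We have not consulted the full texts of those two works, and our comparison of proofs refers to [1].

A correspondence between random and bounded noise goes back at least to Donoho [4], for linear functionals, and the calibration $\delta\approx\sigma/\sqrt n$ is standard. Applying Cauchy–Schwarz to an estimation error times a likelihood ratio is the classical device behind the Hammersley–Chapman–Robbins bound [5, 6] and the constrained risk inequality of Brown and Low [7]. See [8, Section 2.1] for a recent account.

Our weight is the first order Taylor polynomial of a Gaussian likelihood ratio. Linear weights of this kind are familiar from Cramér–Rao arguments, for instance in [9]. What we add is the observation that this weight reproduces $f^\lambda_\delta$ exactly, for any noise law allowed in [1], and that the conversion theorem follows from this. No result of the cited papers is used in our proofs.

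Sections 2 and 3 describe the two settings and construct the weight. Section 4 proves the inequality and the two conversions, and Section 5 concludes.

## 2. Infinite dimensional setting

We work in the setting of [1, Section 4.1]. Let $\mathcal H_1=L^2(\mathcal T,\mu)$ and $\mathcal H_2=L^2(\mathcal X,\nu)$ be real spaces, with $\nu$ a probability measure. Let $f^\dagger\in\mathcal H_1$ be the generalized solution of (1), with $y=Af^\dagger\in\mathcal H_2$. As usual, measures are $\sigma$-finite and kernels are jointly measurable.

**Assumption 1.** For each $\lambda>0$ the regularization operator $L^\lambda:\mathcal H_2\to\mathcal H_1$ has the form
$$(L^\lambda g)(t)=\int_{\mathcal X}\ell^\lambda(x,t)\,g(x)\,d\nu(x),$$
where $\ell^\lambda(\cdot,t)\in\mathcal H_2$ for every $t$ and $\ell^\lambda(x,\cdot)\in\mathcal H_1$ for every $x$.

For noisy data $y^\delta\in\mathcal H_2$ we put $f^\lambda_\delta=L^\lambda y^\delta$, and we define the deterministic error
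$$D(\delta,\lambda)=\sup_{\|y^\delta-y\|\le\delta}\|f^\lambda_\delta-f^\dagger\|^2 .$$
An upper bound on $D$ holds for all admissible data, and a lower bound for one family of admissible data is a lower bound on $D$. Thus nothing is lost by stating the results for $D$.

## 3. Discrete data

**Assumption 2.** The pairs $(X_i,Y_i)$, $i=1,\dots,n$, are independent and identically distributed, $X_i$ has law $\nu$, and almost surely
$$\mathbb E(Y_i\mid X_i)=y(X_i),\qquad \operatorname{Var}(Y_i\mid X_i)=\sigma^2,$$
for a constant $\sigma>0$.

The estimator of [1] and its expected error are
$$\hat f^\lambda_n(t)=\frac1n\sum_{j=1}^n\ell^\lambda(X_j,t)\,Y_j,\qquad S(n,\lambda)=\mathbb E\big(\|\hat f^\lambda_n-f^\dagger\|^2\big).$$

Write $\mathbf x=(X_1,\dots,X_n)$. The following weight, which may take negative values, moves the conditional mean of the samples from $y$ to $y^\delta$.

**Lemma 1.** *Let $e=y^\delta-y$ and $\xi_i=Y_i-y(X_i)$, and set*
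$$W=1+\frac1{\sigma^2}\sum_{i=1}^n e(X_i)\,\xi_i .$$
*Under Assumption 2,*
$$\mathbb E(W\mid\mathbf x)=1,\qquad \mathbb E(WY_j\mid\mathbf x)=y^\delta(X_j),\qquad \mathbb E(W^2)=1+\frac{n\|e\|^2}{\sigma^2}.$$

*Proof.* Given $\mathbf x$, the variables $1,\xi_1/\sigma,\dots,\xi_n/\sigma$ are orthonormal, and $Y_j=y(X_j)+\xi_j$. The conditional inner products of $W$ with $1$, $Y_j$ and $W$ are therefore $1$, $y(X_j)+e(X_j)$ and $1+\sigma^{-2}\sum_i e(X_i)^2$. Taking the expectation of the last one completes the proof. ∎

## 4. Connection between convergence rates

Assumptions 1 and 2 hold throughout this section. The symbols $O$, $\Omega$ and $\Theta$ denote upper, lower and two-sided bounds up to positive constants, for all large $n$ or all small $\delta$. We also write $a\asymp b$ for $a\in\Theta(b)$.

### 4.1. A link between the two errors

**Proposition 1.** *For all $n\ge1$, $\delta>0$ and $\lambda>0$,*
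$$D(\delta,\lambda)\le\Big(1+\frac{n\delta^2}{\sigma^2}\Big)\,S(n,\lambda). \tag{2}$$

*Proof.* Fix $y^\delta$ with $\|y^\delta-y\|\le\delta$. For $t\in\mathcal T$ put $Z=\hat f^\lambda_n(t)-f^\dagger(t)$. If $\mathbb E(Z^2)<\infty$, then $WZ$ is integrable. Conditioning on $\mathbf x$ and using Lemma 1, we get
$$\mathbb E(WZ)=\mathbb E\Big(\frac1n\sum_{j=1}^n\ell^\lambda(X_j,t)\,y^\delta(X_j)\Big)-f^\dagger(t)=f^\lambda_\delta(t)-f^\dagger(t).$$
By the Cauchy–Schwarz inequality,
$$\big(f^\lambda_\delta(t)-f^\dagger(t)\big)^2\le\Big(1+\frac{n\delta^2}{\sigma^2}\Big)\,\mathbb E(Z^2).$$
This also holds when $\mathbb E(Z^2)=\infty$. Integrate in $t$ by Tonelli's theorem and take the supremum over $y^\delta$. ∎

### 4.2. Conversion of convergence rates

In each theorem below, part (a) is the general conversion and part (b) is the statement of [1], with the parameter choice made there. To state that choice we need the quantities
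$$\varepsilon(\lambda)=\frac{\|L^\lambda y-f^\dagger\|}{\|L^\lambda\|_{HS}},\qquad N(\delta,\lambda)=\frac{\sigma^2}{\delta^2+2\delta\,\varepsilon(\lambda)} .$$
Wherever they appear, the Hilbert–Schmidt norm is understood to be finite and nonzero.

Given a sequence $\lambda_n$, the rule of [1, Lemma 4] is $\lambda_\delta=\lambda_{n(\delta)}$, where the positive integer $n=n(\delta)$ solves
$$n=\lfloor N(\delta,\lambda_n)\rfloor. \tag{3}$$
Given a family $\lambda_\delta$, the rule of [1, Lemma 5] is $\lambda_n=\lambda_{\delta(n)}$, where $\delta=\delta(n)>0$ solves
$$n=N(\delta,\lambda_\delta). \tag{4}$$
In [1] equation (4) appears as $\delta=\Delta(n,\lambda_\delta)$, where $\Delta(n,\lambda)$ is the positive root of $N(\cdot,\lambda)=n$.

**Theorem 1** (upper rates). *Suppose that $S(n,\lambda_n)\in O(n^{-\alpha})$ with $\alpha>0$.*

*(a) Let $0<k\le2$, and let $n(\delta)\in\Theta(\delta^{-k})$ be positive integers, for instance $n(\delta)=\lceil\delta^{-k}\rceil$. Then $\lambda_\delta=\lambda_{n(\delta)}$ satisfies*
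$$D(\delta,\lambda_\delta)\in O(\delta^{k\alpha}).$$
*If $\lambda_n\in\Theta(n^{-p})$, then $\lambda_\delta\in\Theta(\delta^{kp})$.*

*(b) Let $\lambda_n\in\Theta(n^{-p})$ and $\varepsilon(\lambda)\in\Theta(\lambda^\gamma)$ as $\lambda\to0$, with $p,\gamma>0$. Put $1/k=\max(\frac12,1-p\gamma)$. Let $n(\delta)$ be either $\lceil\delta^{-k}\rceil$ or any solution of (3). Then $\lambda_\delta=\lambda_{n(\delta)}$ satisfies*
$$
\begin{cases}
D(\delta,\lambda_\delta)\in O(\delta^{2\alpha}),\quad \lambda_\delta\in\Theta(\delta^{2p}) & \text{if } p\gamma\ge\frac12,\\[4pt]
D(\delta,\lambda_\delta)\in O\big(\delta^{\frac{\alpha}{1-p\gamma}}\big),\quad \lambda_\delta\in\Theta\big(\delta^{\frac{p}{1-p\gamma}}\big) & \text{if } p\gamma<\frac12.
\end{cases}
$$

*Proof.* Write $n=n(\delta)$.

(a) As $\delta\to0$, we have $n\to\infty$ while $n\delta^2$ stays bounded. So (2) gives $D(\delta,\lambda_n)\in O(n^{-\alpha})=O(\delta^{k\alpha})$. Also $n^{-p}\asymp\delta^{kp}$.

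(b) By (a), it suffices to check that solutions of (3) satisfy $n\asymp\delta^{-k}$. The sequence $(\varepsilon(\lambda_m))_{m\ge1}$ is bounded, so (3) forces $n\to\infty$ as $\delta\to0$. Then $\varepsilon(\lambda_n)\asymp n^{-p\gamma}$, and (3) gives
$$(\delta n^{1/2})^2+\delta n^{1-p\gamma}\asymp1 .$$
Hence $\delta n^{1/k}=\max(\delta n^{1/2},\delta n^{1-p\gamma})\asymp1$. ∎

Reading (2) in the other direction gives the result for lower rates.

**Theorem 2** (lower rates). *Suppose that $D(\delta,\lambda_\delta)\in\Omega(\delta^{\alpha})$ with $\alpha>0$.*

*(a) Let $0<k\le2$ and $\delta(n)\in\Theta(n^{-1/k})$. Then $\lambda_n=\lambda_{\delta(n)}$ satisfies*
$$S(n,\lambda_n)\in\Omega(n^{-\alpha/k}).$$
*If $\lambda_\delta\in\Theta(\delta^{p^*})$, then $\lambda_n\in\Theta(n^{-p^*/k})$.*

*(b) Let $\lambda_\delta\in\Theta(\delta^{p^*})$ and $\varepsilon(\lambda)\in\Theta(\lambda^\gamma)$ as $\lambda\to0$, with $p^*,\gamma>0$. Put $k=\min(2,1+p^*\gamma)$. Let $\delta(n)$ be either $n^{-1/k}$ or any solution of (4). Then $\lambda_n=\lambda_{\delta(n)}$ satisfies*
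$$
\begin{cases}
S(n,\lambda_n)\in\Omega\big(n^{-\frac\alpha2}\big),\quad \lambda_n\in\Theta\big(n^{-\frac{p^*}2}\big) & \text{if } p^*\gamma\ge1,\\[4pt]
S(n,\lambda_n)\in\Omega\big(n^{-\frac{\alpha}{1+p^*\gamma}}\big),\quad \lambda_n\in\Theta\big(n^{-\frac{p^*}{1+p^*\gamma}}\big) & \text{if } p^*\gamma<1.
\end{cases}
$$

*Proof.* Write $\delta=\delta(n)$.

(a) As $n\to\infty$, we have $\delta\to0$ while $n\delta^2$ stays bounded. So (2) gives $S(n,\lambda_\delta)\in\Omega(\delta^\alpha)=\Omega(n^{-\alpha/k})$. Also $\delta^{p^*}\asymp n^{-p^*/k}$.

(b) A solution of (4) satisfies $\delta\le\sigma/\sqrt n\to0$. Therefore $1/n\asymp\delta^2+\delta^{1+p^*\gamma}\asymp\delta^k$, and (a) applies to both choices of $\delta(n)$. ∎

This completes the proof of the conversion theorem. The rest of the section compares it with [1] and is not needed for the proof.

**Remark 1.** With $k=2$, Theorem 1(a) gives $D\in O(\delta^{2\alpha})$ with no hypothesis on $\varepsilon$ or on the order of $\lambda_n$. When $p\gamma<\frac12$, this is strictly faster than the rate in part (b).

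**Remark 2.** The auxiliary Proposition 6 of [1] gives $D\le S$ when $n\le N(\delta,\lambda)$. Inequality (2) gives $D\le2S$ on the larger range $n\le\sigma^2/\delta^2$. Rates do not see the factor $2$, and the larger range does not depend on $\lambda$. This is why no implicit parameter choice is needed.

**Example 1.** Inequality (2) is sharp. Let $\mathcal X$ and $\mathcal T$ be single points of unit mass, let $A=1$ and $f^\dagger=1$, and take the Tikhonov method $L^\lambda=(1+\lambda)^{-1}$. Then
$$D(\delta,\lambda)=\frac{(\lambda+\delta)^2}{(1+\lambda)^2},\qquad S(n,\lambda)=\frac{\lambda^2+\sigma^2/n}{(1+\lambda)^2},\qquad \varepsilon(\lambda)=\lambda .$$
For all $n$ and $\delta$, equality holds in (2) at $\lambda=\sigma^2/(n\delta)$. Moreover $S(n,n^{-1/2})\asymp1/n$, whereas $D(\delta,\lambda)\ge\delta^2$ for all $\lambda>0$ and $\delta\le1$. So the restriction $k\le2$ in Theorem 1(a) cannot be removed.

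**Remark 3.** In [1] the rules (3) and (4) are taken to be uniquely solvable. Parts (b) are instead stated for any solution, together with an explicit choice that always exists, because solvability can fail under the stated hypotheses. To see this, take Example 1 with $\sigma=1$.

- For (4), choose each $\lambda_\delta\in[\delta,2\delta]$ so that $N(\delta,\lambda_\delta)$ is not an integer. Then there is no solution for any $n$.
- For (3), let $\lambda_n=c_n n^{-1/2}$, where $c_n=2$ if $4^j<n\le2\cdot4^j$ for some integer $j\ge0$, and $c_n=1$ otherwise. Solutions satisfy $\delta\sqrt n=\sqrt{c_n^2+1}-c_n+o(1)$. For $\delta=0.3\cdot2^{-j}$ with $j$ large, $c_n=1$ would give $n/4^j\in(1,2)$, and $c_n=2$ would give $n/4^j\in(\frac12,1)$. Both contradict the definition of $c_n$.

## 5. Conclusion

For a linear regularization method, a deterministic perturbation of the data can be reproduced by reweighting the samples, with a weight of second moment at most $1+n\delta^2/\sigma^2$. Both halves of the conversion theorem of [1] follow from this fact and the Cauchy–Schwarz inequality. The exponent $\gamma$ and the two cases of the original statement enter only through the particular coupling of $n$ and $\delta$ chosen there.
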